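\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}

\begin{document}
\title[A cube-root proof for the Gaussian process with drift]
{Parameter estimation for a discretely observed Gaussian process with drift:
a proof by cube roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Luo showed that nine families of Gaussian processes have power growth and
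nonsingular covariance matrices. Under these two conditions Luo obtained strong
consistency, joint asymptotic normality and an exact Berry--Ess\'een rate for the
maximum likelihood estimators of drift and variance. We give short elementary
proofs of both results. Nonsingularity is read off from the singular points of the
covariance function. The Berry--Ess\'een bound and its exact asymptotics come from
taking the cube root of the variance estimator and expanding $\log(1+u)$ to third
order. This replaces Malliavin calculus and Stein's method, and no general
Berry--Ess\'een or Edgeworth theorem is used.

{\bf Keywords:} Gaussian process; maximum likelihood estimator; Berry--Ess\'een
bound; Wilson--Hilferty transformation.
\end{abstract}
\maketitle

\section{Introduction}

Consider the model
\begin{equation}\label{model}
X_t=\mu t+\sigma G_t,\qquad t\ge0,
\end{equation}
in which $G$ is a zero-mean Gaussian process with known covariance
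$R(s,t)=\E(G_sG_t)$, and $\mu\in\R$ and $\sigma>0$ are to be estimated. It
describes a linear trend in correlated noise; see \cite{Luo} for its uses in
queueing and finance.

The data are $\bX=(X_{t_1},\dots,X_{t_n})'$, where $0<t_1<\dots<t_n$. Put
$\bt=(t_1,\dots,t_n)'$, $\bG=(G_{t_1},\dots,G_{t_n})'$ and
$\bV=(R(t_i,t_j))_{i,j\le n}$. When $\bV$ is invertible, set
$\kappa_n=\bt'\bV^{-1}\bt$. The maximum likelihood estimators are then
\begin{equation}\label{mle}
\hat\mu_n=\frac{\bt'\bV^{-1}\bX}{\kappa_n},\qquad
\hat\sigma_n^2=\frac1n\left(\bX'\bV^{-1}\bX
-\frac{(\bt'\bV^{-1}\bX)^2}{\kappa_n}\right).
\end{equation}

Their limit theory was developed by Hu et al.\ \cite{HNXZ} for fractional Brownian
motion and by Kuang and Liu \cite{KL} for sub-fractional Brownian motion. Mishura
et al.\ \cite[Theorem 1]{MRS} give the strong consistency of $\hat\mu_n$ whenever
$t_n\to\infty$ and $\E G_t^2=o(t^2)$. Luo \cite{Luo} treated both estimators under
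the following hypotheses.

\begin{hyp}\label{H1}
There are constants $c>0$ and $\beta<2$ with $\E G_t^2\le ct^\beta$ for all $t>0$.
\end{hyp}

\begin{hyp}\label{H2}
For every $n$, the matrix $\bV$ is strictly positive definite.
\end{hyp}

We reprove the two theorems of \cite{Luo}. The first supplies examples, and the
second is the main statistical result.

\begin{thm}[{\cite[Theorem 1.4]{Luo}}]\label{T1}
Hypotheses \ref{H1} and \ref{H2} hold for a zero-mean Gaussian process whose
covariance $R(s,t)$ is one of the following:
\begin{enumerate}
\item $\gamma_K[(s^{2H}+t^{2H})^K-s^{2HK}-t^{2HK}]$, where
$\gamma_K=-\frac{\Gamma(1-K)}{K(2-K)}$ if $K<1$ and
$\gamma_K=\frac{\Gamma(2-K)}{K(K-1)}$ if $K>1$;
\item $\frac12[s^{2H}+t^{2H}-|t-s|^{2H}]$;
\item $(s+t)^{2H}-|t-s|^{2H}$;
\item $s^{2H}+t^{2H}-\frac12[(s+t)^{2H}+|t-s|^{2H}]$;
\item $(s+t)^{2H}-\max(s,t)^{2H}$;
\item $\max(s,t)^{2H}-|t-s|^{2H}$;
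\item $\frac12[s^{2H}+t^{2H}-K(s+t)^{2H}-(1-K)|t-s|^{2H}]$, where $K\in(0,1)$;
\item $2^{-K}[(s^{2H}+t^{2H})^K-|t-s|^{2HK}]$;
\item $(s^{2H}+t^{2H})^K-\frac12[(s+t)^{2HK}+|t-s|^{2HK}]$.
\end{enumerate}
Here $H\in(0,1)$, with $H<\frac12$ in cases 5, 6 and 7. In cases 1, 8 and 9,
$K\in(0,1)\cup(1,2)$ and $HK<1$.
\end{thm}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function,
and put
\[
Y_n=\frac{\sqrt{\kappa_n}}{\sigma}(\hat\mu_n-\mu),\quad
Q_n=\sqrt{\frac n2}\,\frac{\hat\sigma_n^2-\sigma^2}{\sigma^2},\quad
\bar Q_n=Q_n-\E Q_n,\quad
\delta_n=\frac{\sqrt{2n-1}}{n}.
\]

\begin{thm}[{\cite[Theorem 1.6]{Luo}}]\label{T2}
Assume Hypothesis \ref{H2}.
\begin{enumerate}
\item If Hypothesis \ref{H1} also holds and $t_n\ge c_1n^\alpha$ for some
$c_1,\alpha>0$, then $\hat\mu_n\to\mu$ and $\hat\sigma_n^2\to\sigma^2$ almost
surely.
\item The vector $(Y_n,Q_n)'$ converges in law to $N_2(\mathbf 0,\mathbf I)$.
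\item The distribution function $F_n(z)=P(\bar Q_n\le z)$ has the following
properties.
\begin{enumerate}
\item For every $n\ge1$, $\ \sup_z|F_n(z)-\Phi(z)|\le\delta_n$.
\item For every $z\in\R$,
\[
\lim_{n\to\infty}\frac{F_n(z)-\Phi(z)}{\delta_n}
=-\frac{\Phi^{(3)}(z)}3=\frac{(1-z^2)\phi(z)}{3}.
\]
\item There are $C\in(0,1)$ and $n_0$ such that
$C<\delta_n^{-1}\sup_z|F_n(z)-\Phi(z)|\le1$ for all $n\ge n_0$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{remark}
Part 1 omits the assumption $t_n\le c_2n^\alpha$ of \cite{Luo}, which is not
needed. The condition $\beta<2$ is taken from the abstract of \cite{Luo}, and our
range in case 9 contains all the ranges considered there. We have corrected some
misprints. In particular, $Y_n$ is printed in \cite{Luo} with the factor
$\sigma^{-2}$, which would give it variance $\sigma^{-2}$ instead of $1$.
\end{remark}

\begin{remark}[Earlier proofs and sources of the method]
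(a) In \cite{Luo}, Theorem \ref{T1} is proved family by family, using integral
representations, series expansions and Vandermonde determinants. For
sub-fractional Brownian motion, Al-Harby et al.\ \cite[Lemma 2.5]{AMA} appeal
instead to local nondeterminism. We use the device, familiar from splines, that
functions with different singular points are linearly independent.

(b) The reduction of Theorem \ref{T2} to a normal and a chi-square variable (Lemma
\ref{L1}) is classical linear model theory. It is used in \cite{AMA} to obtain
exact laws and limit theorems for sums of sub-fractional Brownian motions. Our
Borel--Cantelli argument for part 1 follows \cite{HNXZ,Luo}.

(c) That reduction leaves part 3, which is where our proof differs. In \cite{Luo}
part 3 rests on the Malliavin--Stein theorem of Nourdin and Peccati
\cite[Theorem 3.1]{NP}. Specialized to a chi-square variable, their argument still
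needs the solution of Stein's equation, a bound on its derivative, a uniform
integrability argument and the evaluation of a Hermite integral. Alternatively,
3(b) follows from the classical Edgeworth expansion, or from the chi-square
expansions that Ouimet \cite{Oui} derives from Stirling's series, a local limit
theorem and tail bounds. These have unspecified constants in the remainder, so
they do not give 3(a) for every $n$.

We get both 3(a) and 3(b) from one change of variable. The cube-root transformation
is due to Wilson and Hilferty \cite{WH}. The normalization in Lemma \ref{L2}, and
the fact that the transformed density lies under a multiple of $\phi$, are the
basis of the gamma sampler of Marsaglia and Tsang \cite{MT}. Our part is to bound
the rejection probability of that sampler explicitly and to deduce part 3 from
this bound.
\end{remark}

Section \ref{S2} collects background. Theorem \ref{T1} is proved in Section
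\ref{S3} and Theorem \ref{T2} in Section \ref{S4}.

\section{Preliminary}\label{S2}

\subsection{Zero-Mean Gaussian Processes}
Theorem \ref{T1} starts from a given process, so its proof does not use this
subsection. For completeness we recall the known reasons why the nine kernels are
covariances; see \cite{BE,HV,LN,Tal} and the references in \cite[Section 2]{Luo}.
Write $p=|s|^{2H}$, $q=|t|^{2H}$ and $B=p+q-|t-s|^{2H}$. Up to positive factors,
kernel 1, kernel 2, and kernel 8 with $K<1$ are
\begin{gather*}
\int_0^\infty\frac{(1-e^{-rp})(1-e^{-rq})}{r^{1+K}}\dif r,\qquad
\int_\R\frac{(e^{irs}-1)(e^{-irt}-1)}{|r|^{1+2H}}\dif r,\\
\int_0^\infty\frac{e^{-rp}e^{-rq}(e^{rB}-1)}{r^{1+K}}\dif r .
\end{gather*}
These are nonnegative definite on all of $\R$, the last by the Schur product
theorem. Kernel 7, and kernel 8 with $K>1$, are positive combinations of kernels of
types 1 and 2. Forming $G_t\pm G_{-t}$ from types 2 and 8 gives multiples of
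kernels 3, 4 and 9. Finally, kernels 5 and 6 are the mixtures of Brownian
covariances
\[
2H\int_0^\infty\min\{f_r(s),f_r(t)\}\dif r,\qquad
f_r(t)=(t\pm r)^{2H-1}\mathbf 1_{\{t>r\}}.
\]

\subsection{Elementary Bounds}
The function $|x|^k\phi(x)$ is largest at $x=\sqrt k$. For $k=0,1,2$ this gives
\begin{equation}\label{phi}
\phi(x)\le0.4,\qquad |x|\phi(x)\le0.25,\qquad x^2\phi(x)\le0.3 .
\end{equation}
For $n\le3$ we also use the one-sided Chebyshev inequality: if $\E W=0$ and
$\E W^2\le1$, then $P(W\ge a)\le1/(1+a^2)$ for $a>0$.

\section{Proof of Theorem \ref{T1}}\label{S3}

Let $\beta=2HK$ in cases 1, 8 and 9, and $\beta=2H$ otherwise. Then $0<\beta<2$ and
$R(t,t)=R(1,1)t^\beta$, so Hypothesis \ref{H1} holds.

Suppose that $\mathbf a'\bV\mathbf a=0$. Then $\sum_ja_jG_{t_j}=0$ almost surely.
Multiplying by $G_t$ and taking expectations gives
\begin{equation}\label{dep}
\sum_{j=1}^na_jR(t_j,t)=0\qquad\text{for all }t>0 .
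\end{equation}
We must show that $\mathbf a=\mathbf 0$.

\emph{Cases 2--9.} For fixed $s>0$, the function $t\mapsto R(s,t)$ is smooth on
$(0,\infty)\setminus\{s\}$, but it is not $C^2$ near $s$. Indeed, in case 5 it has
a corner at $s$. In case 6 it is not Lipschitz near $s$, because $\beta<1$. In the
other cases it is a smooth function plus a nonzero multiple of $|t-s|^\beta$. Near
$t_i$ all terms of \eqref{dep} with $j\ne i$ are smooth, so the $i$th term is
smooth too. Hence $a_i=0$.

\emph{Case 1.} Here the singular points lie to the left of the domain. Put
$x=t^{2H}$, $x_j=t_j^{2H}$, $x_0=0$ and $a_0=-\sum_{j\ge1}a_j$. Differentiating
\eqref{dep} twice in $x$ gives
\[
\sum_{j=0}^na_j(x+x_j)^{K-2}=0\qquad\text{for all }x>0 .
\]
If $\mathbf a\ne\mathbf 0$, let $i\ge0$ be the least index with $a_i\ne0$. The sum
over $j\ge i$ is real analytic on $(-x_i,\infty)$, so it vanishes on this whole
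interval. But as $x\downarrow-x_i$ its first term is unbounded and the others are
bounded, a contradiction. \qed

\section{Proof of Theorem \ref{T2}}\label{S4}

Put $S_n=n\hat\sigma_n^2/\sigma^2$. We need two lemmas.

\begin{lem}\label{L1}
The variables $Y_n$ and $S_n$ are independent, with $Y_n\sim N(0,1)$ and
$S_n\sim\chi^2_{n-1}$ (so $S_1=0$). Consequently
\begin{equation}\label{Q}
\bar Q_n=\frac{S_n-(n-1)}{\sqrt{2n}}=Q_n+\frac1{\sqrt{2n}} .
\end{equation}
\end{lem}

\begin{proof}
Choose an orthonormal basis of $\R^n$ whose first vector is
$\bV^{-1/2}\bt/\sqrt{\kappa_n}$. In this basis $\bV^{-1/2}\bG$ has independent
standard normal coordinates $\xi_1,\dots,\xi_n$, and $\bV^{-1/2}\bX$ has
coordinates $\mu\sqrt{\kappa_n}+\sigma\xi_1,\sigma\xi_2,\dots,\sigma\xi_n$. Thus
\eqref{mle} says that $Y_n=\xi_1$ and $S_n=\xi_2^2+\dots+\xi_n^2$.
\end{proof}

For $n\ge4$ define the numbers $\nu,h$ and the random variable $T_n$ by
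\[
\nu=n-\frac53,\qquad h=\sqrt{\frac{2}{9\nu}},\qquad S_n=\nu(1+hT_n)^3 .
\]
Then $h^2<1/10$. Also $(\delta_n/h)^2=\frac12(2-\frac1n)(9-\frac{15}n)$, which
exceeds $4$ at $n=4$ and increases to $9$. Hence
\begin{equation}\label{hd}
2h<\delta_n\quad(n\ge4),\qquad h/\delta_n\to1/3 .
\end{equation}

\begin{lem}\label{L2}
For $n\ge4$ and $x\in\R$, $\ |P(T_n\le x)-\Phi(x)|\le h^2$.
\end{lem}

\begin{proof}
Write $u=hx$. The density of $S_n$ is proportional to $s^{(n-3)/2}e^{-s/2}$ for
$s>0$, so that of $T_n$ is proportional to $(1+u)^{3\nu/2}e^{-\nu(1+u)^3/2}$ for
$u>-1$. As $3\nu/2=1/(3h^2)$, this is a constant multiple of $w(x)\phi(x)$, where
\[
w(x)=e^{-\rho(u)/(3h^2)},\qquad
\rho(u)=u-\frac{u^2}2+\frac{u^3}3-\log(1+u)=\int_0^u\frac{v^3}{1+v}\dif v\ge0 .
\]
Set $w(x)=0$ for $u\le-1$. Then for all $x$,
\[
0\le1-w(x)\le\frac{u^4}{3h^2}=\frac{h^2x^4}3 .
\]
For $u\ge-3/4$ the upper bound holds because the integral gives $\rho(u)\le u^4$.
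For $u<-3/4$ it holds because $u^4>3/10>3h^2$.

Since $\int x^4\phi=3$, we get $\int(1-w)\phi\le h^2$. Since also
$\int w\phi\le1$, every Borel set $A$ satisfies
\[
P(T_n\in A)=\frac{\int_Aw\phi}{\int w\phi}\ge\int_Aw\phi\ge\int_A\phi-h^2 .
\]
Apply this to $(-\infty,x]$ and to its complement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}.1]
We have $Y_n=\bt'\bV^{-1}\bG/\sqrt{\kappa_n}$, so
$\E(Y_nG_{t_n})=t_n/\sqrt{\kappa_n}$. By the Cauchy--Schwarz inequality and
Hypothesis \ref{H1}, $\kappa_n^{-1}\le ct_n^{\beta-2}=O(n^{-\alpha(2-\beta)})$.
Therefore $\E|\hat\mu_n-\mu|^q=\sigma^q\kappa_n^{-q/2}\E|Y_n|^q$ is summable in $n$
when $q$ is large. Next, $S_n-(n-1)$ is a sum of $n-1$ independent centred
$\chi_1^2$ variables, so $\E[(S_n-(n-1))/n]^4=O(n^{-2})$ is summable too. Markov's
inequality and the Borel--Cantelli lemma give $\hat\mu_n\to\mu$ and $S_n/n\to1$
almost surely.
\end{proof}

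\begin{proof}[Proof of Theorem \ref{T2}.2]
By Lemma \ref{L1}, $Y_n$ is standard normal and independent of $Q_n$. By \eqref{Q}
and part 3(a), which is proved next, $Q_n$ converges in law to $N(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}.3]
Let $n\ge4$ and $\lambda=\sqrt{n/\nu}=\sqrt{1+15h^2/2}$, so that
$1\le\lambda\le1+4h^2$. Given $z\in\R$, define real numbers $y$ and $x$ by
\begin{equation}\label{xy}
y=\lambda z+h,\qquad (1+hx)^3=1+3hy .
\end{equation}
Then $\nu(1+hx)^3=n-1+z\sqrt{2n}$. By \eqref{Q}, the events $\{\bar Q_n\le z\}$ and
$\{T_n\le x\}$ coincide, so Lemma \ref{L2} gives
\begin{equation}\label{key}
|F_n(z)-\Phi(x)|\le h^2 .
\end{equation}
It remains to compare $\Phi(x)$ with $\Phi(z)$.

\smallskip
(a) The first two bounds in \eqref{phi} give
\[
|\Phi(y)-\Phi(z)|\le0.4h+(\lambda-1)|z|\phi(z)\le0.4h+h^2 .
\]
With $u=hx$, \eqref{xy} reads $y=x(3+3u+u^2)/3$, so $x$ and $y$ are both zero or
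have the same sign. In the latter case the third bound in \eqref{phi} gives
\[
|\Phi(x)-\Phi(y)|\le0.3\left|\frac1x-\frac1y\right|
=0.3h\,\frac{|3+u|}{3+3u+u^2}\le0.9h ,
\]
because both quadratics $3(3+3u+u^2)\pm(3+u)$ have negative discriminant. Adding
these estimates to \eqref{key}, and using $h<1/3$ and \eqref{hd}, we obtain
\[
|F_n(z)-\Phi(z)|\le1.3h+2h^2<2h<\delta_n .
\]

For $n\le3$ we have $\delta_n\ge\sqrt5/3>0.74$, and a crude bound suffices. If
$|z|\le0.6$, then $\Phi(z)\in[0.26,0.74]$ by \eqref{phi}. If $|z|>0.6$, the
one-sided Chebyshev inequality shows that the tails of $\bar Q_n$ and of $N(0,1)$
beyond $z$ both have probability at most $1/1.36<0.74$. In either case
$|F_n(z)-\Phi(z)|\le0.74$.

\smallskip
(b) Fix $z$ and let $n\to\infty$. Then $y=z+h+O(h^2)$, and expanding the cube root
in \eqref{xy} gives
\[
x=y-hy^2+O(h^2)=z+h(1-z^2)+O(h^2).
\]
By \eqref{key},
\[
F_n(z)-\Phi(z)=h(1-z^2)\phi(z)+O(h^2).
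\]
Divide by $\delta_n$ and use \eqref{hd}.

\smallskip
(c) The upper bound is (a). At $z=0$ the limit in (b) is $1/(3\sqrt{2\pi})>1/8$, so
the lower bound holds with $C=1/8$ for all large $n$.
\end{proof}

\end{document}
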